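# When the generative a contrario approach becomes a code: the visual information of line segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generative *a contrario* approach of Desolneux replaces an image by a random one that gives the same detections, and it was proposed as a basis for compression. How many bits have to be kept? We answer this question, in the worst case and up to constant factors, for line segment detection in a square image of $N$ pixels, with about $N^{5/2}$ overlapping test rectangles. The exact list of meaningful rectangles needs at least a constant number of bits per pixel. If the count of aligned points in a rectangle of $n$ pixels may be wrong by $\tau\sqrt n$, the answer is of order $N\log\tau/\tau^2$, for $(\log N)^a\le\tau\le N^{1/5}$ and any fixed $a>0$. For $\tau=\delta\sqrt{\log N}$, which moves the detection threshold by a fraction of order $\delta$, this is

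$$\frac{N\log\log N}{\delta^2\log N}\quad\text{bits.}$$

The upper bound holds for all real-valued orientation fields, and the lower bound already holds for images with three grey levels. The code also determines a generative model that is faithful up to $3\tau$ and has at least the entropy of every model that is faithful up to $\tau$.

**Keywords:** detection theory, line segment detection, maximum entropy distributions, metric entropy, image compression, visual information theory.

## 1 Introduction

An *a contrario* detector [8] declares a geometric event meaningful when it is too unlikely under a noise model. In the line segment detector LSD [9], the events concern rectangles. One counts the pixels of a rectangle whose orientation agrees with its axis, and compares this count with a binomial threshold.

In [7], Desolneux reversed this approach. Starting from the detections in an image, she built random models that reproduce them and are otherwise as random as possible. She suggested using them for compression, and gave the name *visual information theory* to the study of the information in an image under perceptual constraints. Her line segment models are built on a list of disjoint rectangles. They do not control the other rectangles, and the number of bits is not studied.

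Our goal is to find this number when all the tests have to be reproduced. It is not clear that any compression is possible, since there are far more tests than pixels and a small rotation of the orientations can change a count completely. We prove that the exact detections cannot be stored in $o(N)$ bits. We also prove that any fixed relative tolerance on the detection threshold brings the rate per pixel to zero, and we determine at which speed.

To our knowledge, no such coding theorem was known for *a contrario* detection. The link with description length studied in [10] concerns the decision to accept a structure. The recent works [12] and [19] concern the exact replay of detector outputs from a compressed image. Small nets of rectangles are used for fast detection in [2].

Our problem is one of metric entropy in a supremum norm. The general bounds by combinatorial dimension [1], [16] carry an additional power of the logarithm, which we have to avoid. We use the convexified packing and iteration method of Bourgain, Pajor, Szarek and Tomczak-Jaegermann [4] (see also [3]), together with Maurey's sampling argument [14]. The idea of working between bounded variation and the supremum norm comes from Pisier and Xu [15]. Our lower bound hides many faint, crossing segments in one image, and controls their interference by the overlap count of Córdoba [5].

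The paper is organized as follows. In Section 2 we define the visual information, state the main theorem, and prove its upper and lower bounds. In Section 3 we turn the code into a maximum entropy model and give a polynomial encoder for digital images. We also show that a list of disjoint rectangles cannot replace the code. Section 4 discusses what remains open, and the covering lemma is proved in the Appendix.

## 2 The visual information of an orientation field

### 2.1 A contrario framework and notations

Let $\Omega=\{1,\dots,M\}^2$ and $N=M^2$. An orientation field is any map $\theta:\Omega\to S^1$. The field of an image $I$, defined on $\{1,\dots,M+1\}^2$, is $\theta=\frac\pi2+\operatorname{Arg}\nabla I$. As in [9], each partial derivative at $x$ is the mean of the two corresponding differences in the block $x+\{0,1\}^2$.

A rectangle $r$ is given by two distinct pixels $a,b$ and an integer width $w$, with $1\le w\le L:=|b-a|$. It contains the pixels of $\Omega$ that project orthogonally into $[a,b]$ and lie within distance $w/2$ of it. We write $n(r)$ for their number and $\varphi(r)=\operatorname{Arg}(b-a)$. There are at most $2N^{5/2}$ rectangles.

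As in [7], we take the precision $p=1/8$ and $N_{tests}=N^{5/2}$, and we fix $\varepsilon\in(0,1]$. Let $A_\varphi$ be the arc $[\varphi-p\pi,\varphi+p\pi)$. Taking it half-open only affects ties. The number of aligned points and the Number of False Alarms are

$$k(r;\theta)=\sum_{x\in r}\mathbb 1_{\theta(x)\in A_{\varphi(r)}},\qquad \mathrm{NFA}(r;\theta)=N_{tests}\,B\big(n(r),k(r;\theta),p\big),$$

where $B(n,k,p)=\mathbb P[\mathrm{Bin}(n,p)\ge k]$. The rectangle is meaningful when its NFA is less than $\varepsilon$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $N$ is large enough, depending on $\varepsilon$. Let $k_{min}(n)\le n+1$ be the least $k$ with $N_{tests}B(n,k,p)<\varepsilon$. Adding one trial, and using Hoeffding's inequality, we get

$$k_{min}(n+1)-k_{min}(n)\in\{0,1\},\qquad |k_{min}(n)-pn|\le C\sqrt{n\log N}. \tag{1}$$

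The *margin* of a rectangle is

$$\mu(r;\theta)=\frac{k(r;\theta)-k_{min}(n(r))}{\sqrt{n(r)}}.$$

It determines the NFA, and $r$ is meaningful exactly when $\mu(r;\theta)\ge0$. For large rectangles, the threshold lies at a height of order $\sqrt{\log N}$ above the mean in these units.

We define a weak and a strong notion of visual information.

**Definition 1.** *Let $\tau\ge0$.*

- *A list of rectangles is $\tau$-correct for $\theta$ if it contains every $r$ with $\mu(r;\theta)\ge\tau$ and no $r$ with $\mu(r;\theta)<-\tau$. Let $V^-(\tau)$ be the binary logarithm of the least number of lists such that every image with values in $\{0,1,10\}$ has a $\tau$-correct list among them.*
- *A table $\hat\mu$, indexed by the rectangles, is $\tau$-correct for $\theta$ if $|\hat\mu(r)-\mu(r;\theta)|\le\tau$ for all $r$. Let $V^+(\tau)$ be the binary logarithm of the least number of tables such that every orientation field has a $\tau$-correct table among them.*

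A table gives the list $\{\hat\mu\ge0\}$, so $V^-(\tau)\le V^+(\tau)$.

Generative models in a median sense, like those of [7], are also subject to $V^-$. Suppose that a model makes each rectangle of margin at least $\tau$ meaningful with probability at least $1/2$, and each rectangle of margin less than $-\tau$ with probability less than $1/2$. Then the model determines a $\tau$-correct list.

### 2.2 The coding theorem

**Theorem 1.** *For $N$ large enough:*

1. *For $1\le\tau\le\sqrt N$,*
$$V^+(\tau)\le C\,\frac N{\tau^2}\log(\tau\log N).$$
2. *For $(\log\log N)^3\le\tau\le N^{1/5}$,*
$$V^-(\tau)\ge c\,\frac N{\tau^2}\log\tau .$$
3. *$V^-(0)\ge N/9$.*

*In particular, for fixed $a>0$ and $(\log N)^a\le\tau\le N^{1/5}$, both $V^-(\tau)$ and $V^+(\tau)$ are of order $N\log\tau/\tau^2$, with constants depending only on $a$.*

In this range, storing the approximate counts of all rectangles for arbitrary fields costs only a constant factor more than storing the clear-cut decisions for three-level images. We prove the first point in Section 2.3 and the other two in Section 2.4.

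### 2.3 A code for all orientation fields

The main tool is the following lemma, proved in the Appendix. Its bound does not depend on how close the endpoints of the arcs are.

**Lemma 1.** *Let $A_1,\dots,A_m$ be half-open arcs, and let $c_1,\dots,c_m:\Omega\to\mathbb R$ satisfy $\sum_xc_i(x)^2\le1$. Put*

$$Z_i(\theta)=\sum_{x\in\Omega}c_i(x)\mathbb 1_{\theta(x)\in A_i}.$$

*For every $t>0$, there is a set of at most*

$$\exp\Big(C\,\frac N{t^2}\log\big(2+\tfrac{mt^2}N\big)\Big)$$

*vectors such that every $(Z_i(\theta))_{i\le m}$ is within $t$ of one of them in the supremum norm.*

Applied to all the rectangles, the lemma gives $CN\log N/\tau^2$ bits, which is no compression when $\tau$ is of order $\sqrt{\log N}$. We have to reduce the number of statistics to $N(\tau\log N)^C$. We first count the pixels in a rectangle.

**Lemma 2.** *A rectangle of length $L$ and width $w$ has at least $cLw$ pixels.*

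*Proof.* Suppose that $w\le16$ and, by symmetry, that the slope of the axis is at most 1 in absolute value. Each column from $a$ to $b$ has a pixel within vertical distance $1/2$ of the axis, and this pixel belongs to $r$. Hence $n(r)\ge L/\sqrt2$.

If $w>16$, contract $[1,M]^2$ towards a point $z$ of the middle quarter of $[a,b]$ until its side is $w/4$. The resulting square contains $z$, lies in $[1,M]^2$ and has diameter less than $3w/8$. It therefore lies in the rectangle, and it contains at least $cw^2$ pixels. Points $z$ spaced by $w$ give at least $L/(4w)$ disjoint squares. □

*Proof of Theorem 1, point 1.* Let $\lambda=(\tau\log N)^2$ and $t=c_0\tau$, where $c_0$ is a small constant fixed at the end. A rectangle is *short* if $L\le\lambda$, and *long* otherwise. There are at most $CN\lambda^3$ short rectangles.

*Classes.* For a long rectangle, let $u\le\ell$ be the powers of two with $\ell\le L<2\ell$ and $u\le w<2u$. Divide the circle into $\ell/u$ equal intervals $J$. For each $J$, tile the plane with $\ell\times u$ cells whose long side has the direction of the first endpoint of $J$. The class of the rectangle consists of $\ell$, $u$, the interval containing $\varphi(r)$, and the cell containing $a$.

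All rectangles of a class lie in a box $D$, obtained by enlarging the cell by a constant factor. This box has at most $C\ell u$ pixels. For given $(\ell,u,J)$, there are at most $CN/(\ell u)$ nonempty classes, and each pixel is in at most $C$ boxes. Summing over $(\ell,u,J)$, there are at most $CN\log N$ classes.

*Pixel sets.* In each class, choose a maximal family of pixel sets of rectangles whose pairwise symmetric differences have more than $\ell u/\log N$ elements.

Haussler's theorem [11] states that a family of subsets of $D$ of VC dimension at most $d$, with pairwise symmetric differences larger than $\rho|D|$, has at most $e(d+1)(2e/\rho)^d$ members. Intersections of four half-planes have bounded VC dimension, so our family has at most $(\log N)^C$ members. By maximality, each $r$ of the class has a representative $E(r)$ with

$$|r\,\triangle\,E(r)|\le \ell u/\log N. \tag{2}$$

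These choices do not depend on $\theta$.

*Directions.* The directions cannot be rounded in advance, because many orientations may lie near the endpoint of an arc. We round them according to $\theta$.

Scan the directions of the rectangles of a class in their order along $J$, and mark the first one. Mark a later direction $\varphi$ when more than $t\sqrt{\ell u}$ pixels of $D$ have their orientation in $A_\varphi\triangle A_\psi$, where $\psi$ is the last marked direction. For $r$ in the class, let $\psi(r)$ be the last marked direction not exceeding $\varphi(r)$. Then

$$\Big|k(r;\theta)-\sum_{x\in r}\mathbb 1_{\theta(x)\in A_{\psi(r)}}\Big|\le t\sqrt{\ell u}. \tag{3}$$

When $\varphi$ goes once around the circle, the indicator of $\theta(x)\in A_\varphi$ changes twice. So, apart from the first marks, all the classes with given $(\ell,u)$ receive together at most $CN/(t\sqrt{\ell u})$ marks. Summing over the powers of two $\ell>\lambda/2$ and $u\ge1$ gives at most $CN/(t\sqrt\lambda)$ additional marks. Each is specified by naming one rectangle. The marks therefore cost at most

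$$C\,\frac{N\log N}{t\sqrt\lambda}\le C\,\frac N{\tau^2}\quad\text{bits.}$$

*Counts.* Given the marks, we apply Lemma 1 twice.

The first application has accuracy $t$. It contains the statistics $k(r;\theta)/\sqrt{n(r)}$ of the short rectangles. It also contains the statistic with weight $\mathbb 1_E/\sqrt{|E|}$ and arc $A_\psi$, for each representative $E$ and each marked direction $\psi$ of the same class. There are at most $N(\tau\log N)^C$ statistics, and the cost is at most $CN\tau^{-2}\log(\tau\log N)$ bits.

The second application has accuracy $t\sqrt{\log N}$. For each long rectangle, it contains the statistic with arc $A_{\psi(r)}$ and weight

$$\big(\mathbb 1_r-\mathbb 1_{E(r)}\big)\sqrt{\log N/(\ell u)},$$

which is admissible by (2). There are at most $2N^{5/2}$ statistics, and the cost is at most $CN/\tau^2$ bits.

The count of a short rectangle is now known within $t\sqrt{n(r)}$. For a long rectangle, we add the two rescaled statistics and use (3). The error is at most $Ct\sqrt{\ell u}$, hence at most $Ct\sqrt{n(r)}$ by Lemma 2. This last constant does not depend on $c_0$. For $c_0$ small enough, we obtain a $\tau$-correct table. □

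### 2.4 Images that need many bits

We first show that any binary pattern on half of the pixels comes from an image.

**Lemma 3.** *Let bits $\xi_x$ be given on the even rows of $\Omega$. There is an image with values in $\{0,1,10\}$ whose field satisfies, for every rectangle with $0\le\varphi(r)\le6^\circ$,*

$$k(r;\theta)=\sum_{x\in r,\ x_2\text{ even}}\xi_x .$$

*Proof.* Put $I=0$ on the odd rows. Along an even row use the values 1 and 10, keeping the value after $x$ if $\xi_x=1$ and changing it otherwise. On an even row, $\theta(x)=0$ if $\xi_x=1$, and $|\theta(x)|=\arctan(9/11)>39^\circ$ if $\xi_x=0$. On an odd row, $\theta(x)$ is within $40^\circ$ of $\pi$. The arcs have half-width $22.5^\circ$, and the claim follows. □

*Proof of Theorem 1, point 2.* Put $L=\lceil\tau^2\log N\rceil$. In the range considered, $L=o(M)$ and $\log L\le C\tau^{1/3}$.

*The rectangles.* We need rectangles in many directions, all with nearly the same threshold. For each odd prime $d\le L/20$, consider the first two odd integers not less than $\sqrt{L^2-4d^2}$, and let $v_1$ be one of them that is not divisible by $d$. The vector $v=(v_1,2d)$ is primitive, its length is in $[L,L+4]$, and its angle is less than $6^\circ$. The angles associated with $d$ and $d'$ differ by at least $|d-d'|/L$. By Chebyshev's estimate for primes, the number $K$ of these vectors is at least $cL/\log L$.

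Consider a rectangle $(a,a+v,2)$ lying inside $[1,M]^2$. Its pixels are on the lines $\det(v,x-a)=j$, for the integers $|j|\le|v|$. Since $v$ is primitive, each line contributes one pixel, except the axis, which contributes two. Moreover $j\equiv x_2-a_2\pmod2$. Hence

$$n(r)=2L+O(1),\qquad \#\{x\in r: x_2\text{ even}\}=L+O(1). \tag{4}$$

Let $\mathcal T$ be the family of these rectangles with $a\in2L\mathbb Z\times3\mathbb Z$. Rectangles with the same direction are disjoint, and $|\mathcal T|\ge cKN/L$. Two rectangles associated with $d\ne d'$ share at most $CL/|d-d'|$ pixels. All the rectangles associated with $d'$ share with $r$ at most $n(r)$ pixels in total. Therefore

$$\sum_{r'\in\mathcal T,\ r'\ne r}|r\cap r'|^2\le CL^2\log L. \tag{5}$$

*The random image.* Put

$$\beta=\frac{102\,\tau}{\sqrt L},\qquad \alpha=\frac1{\beta^2K},\qquad q=\frac{k_{min}(2L)-3\tau\sqrt L}{L}.$$

As $N\to\infty$, we have $\beta\to0$ and, by (1), $q\to1/4$. Also $\alpha\le C\log L/\tau^2\le1/\tau$.

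Let $(X_r)_{r\in\mathcal T}$ be independent, equal to $1$ or $-1$ with probability $\alpha/2$ each, and to 0 otherwise. Given $X$, draw independent bits on the even rows with

$$\mathbb P[\xi_x=1\mid X]=q+\tfrac18\sin h(x),\qquad h(x)=\beta\sum_{r\ni x}X_r ,$$

and take the image of Lemma 3. We write $k(r)$ for its counts.

Let $x\in r$. By the symmetry of the variables $X_{r'}$,

$$\mathbb E[\sin h(x)\mid X_r]=\sin(\beta X_r)\prod_{r'\ni x,\ r'\ne r}\mathbb E\cos(\beta X_{r'}).$$

The product is at least $1-K\alpha\beta^2/2=1/2$. With (1) and (4), this gives

$$\mathbb E[k(r)\mid X_r]=k_{min}(n(r))-3\tau\sqrt L+X_r\Gamma_r+O(1),\qquad \Gamma_r\ge\frac{\beta L}{17}=6\tau\sqrt L. \tag{6}$$

The variance of $k(r)$ given $X$ is at most $CL$. Changing $X_{r'}$ by one unit changes $\mathbb E[k(r)\mid X]$ by at most $\beta|r\cap r'|$. The Efron–Stein inequality and (5) give

$$\operatorname{Var}(k(r)\mid X_r)\le CL+\alpha\beta^2\sum_{r'\ne r}|r\cap r'|^2\le CL\log^2L .$$

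So, given $X_r$, the count is within $\tau\sqrt L$ of (6) with probability at least $1-C\log^2L/\tau^2\ge1-1/\tau$. On that event, the margin of $r$ is at least $\tau$ if $X_r=1$, and less than $-\tau$ otherwise.

*The information.* Take a family of lists as in Definition 1, and let $\mathcal L$ be the first of them that is $\tau$-correct for our image. We have shown that

$$\mathbb P[r\in\mathcal L\mid X_r=1]\ge\tfrac12,\qquad \mathbb P[r\in\mathcal L]\le2/\tau .$$

The Kullback–Leibler divergence between Bernoulli laws of parameters $y$ and $z$ is at least $y\log(1/z)-\log2$. Keeping only the contribution of $X_r=1$ to the mutual information, we get

$$\mathcal I(X_r;\mathcal L)\ge\frac\alpha2\Big(\frac12\log\frac\tau2-\log2\Big)\ge c\,\alpha\log\tau .$$

Since the $X_r$ are independent, the logarithm of the number of lists is at least

$$\mathcal I(X;\mathcal L)\ge\sum_{r\in\mathcal T}\mathcal I(X_r;\mathcal L)\ge c\,\frac{\alpha KN}L\log\tau\ge c\,\frac N{\tau^2}\log\tau .\qquad\square$$

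*Proof of Theorem 1, point 3.* By (1), the integer $k_{min}(2h)-h$ changes by at most one when $h$ increases by one. It is positive for $h=1$ and negative for $h\ge C\log N$. Choose $h\le C\log N$ at which it vanishes.

Fill each even row with consecutive pairs of bits $(b_j,1-b_j)$, and apply Lemma 3. Consider the horizontal rectangle of width 1 that goes from the second pixel of pair $j$ to the first pixel of pair $j+h$. It has $2h$ pixels and $h+b_{j+h}-b_j$ aligned points. If $b_j=1$, it is meaningful exactly when $b_{j+h}=1$.

Set $b_j=1$ in every other block of $h$ pairs, starting with the first, and leave the other bits free. The exact list of meaningful rectangles determines these $(1/8-o(1))N$ free bits. □

## 3 Generating from the code

### 3.1 Maximum entropy models

We now return to the question of [7]: among the laws that give the same detections as a field $\theta^0$, which has maximal entropy? Only the visible margin $\mu_+=\max(\mu,0)$ should be reproduced. We say that a law is *$\tau$-faithful* to $\theta^0$ if its sample $\Theta$ almost surely satisfies

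$$|\mu_+(r;\Theta)-\mu_+(r;\theta^0)|\le\tau\quad\text{for all }r .$$

We write $H$ for the differential entropy, equal to $-\infty$ for laws without a density.

Let $\hat\mu$ be a $\tau$-correct table for $\theta^0$, and consider the inequalities

$$\mu(r;\theta)\le\hat\mu_+(r)+2\tau\ \text{ for all }r,\qquad \mu(r;\theta)\ge\hat\mu(r)-2\tau\ \text{ when }\hat\mu(r)>2\tau. \tag{7}$$

Let $Q_1$ be the uniform law on the fields satisfying (7). Let $Q_2$ have maximal entropy among the laws with independent pixels that satisfy (7) in expectation. Both depend only on the table, so they are described by $V^+(\tau)$ bits.

**Theorem 2.** *For every field $\theta^0$ and every $\tau>0$, these two laws exist, and:*

1. *Every $\tau$-faithful law $Q$ satisfies $H(Q)\le H(Q_1)\le H(Q_2)$.*
2. *The law $Q_1$ is $3\tau$-faithful.*
3. *With probability at least $1-4N^{-3/2}$, a sample of $Q_2$ has all its visible margins within $3\tau+\sqrt{2\log N}$ of those of $\theta^0$.*

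*Proof.* The field $\theta^0$ satisfies (7). Increasing its angles slightly changes no count, so (7) defines a set of positive measure and $Q_1$ exists.

Expected counts depend only on the marginals. Hence the product of the marginals of $Q_1$ is admissible for $Q_2$, and its entropy is at least $H(Q_1)$. Averaging a marginal over each interval between consecutive endpoints of the arcs preserves the constraints and does not decrease the entropy. So $Q_2$ is the solution of a feasible, finite-dimensional concave program, and $H(Q_1)\le H(Q_2)$.

Let $\Theta$ be a sample of a $\tau$-faithful law. Then $\mu(r;\Theta)\le\mu_+(r;\theta^0)+\tau\le\hat\mu_+(r)+2\tau$. If $\hat\mu(r)>2\tau$, then $\mu(r;\theta^0)>\tau$, and so $\mu(r;\Theta)\ge\mu(r;\theta^0)-\tau\ge\hat\mu(r)-2\tau$. Thus $\Theta$ satisfies (7), and $H(Q)\le H(Q_1)$.

Conversely, (7) implies $\mu(r;\theta)\le\mu_+(r;\theta^0)+3\tau$ for all $r$. It also implies $\mu(r;\theta)\ge\mu(r;\theta^0)-3\tau$ when $\mu(r;\theta^0)>3\tau$. This gives the second point.

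Under $Q_2$, the same bounds hold for the expected margins. By Hoeffding's inequality, each margin deviates from its mean by more than $\sqrt{2\log N}$ with probability at most $2N^{-4}$. A union bound gives the third point. □

### 3.2 Computing the code by enriching the noise model

The proof of Lemma 1 does not give a fast algorithm. For digital images, the orientations take finitely many values, and one can simply detect and enrich until nothing is left to detect. This is the classical multiplicative update, related to the feature pursuit of [18] and used for such approximations in [6] and [17].

**Proposition 1.** *Suppose that the orientations belong to a known set of $G\ge2$ values. For $1\le\tau\le\sqrt N$, a $\tau$-correct table can be encoded in*

$$C\log G\cdot\frac N{\tau^2}\log(\tau\log N)$$

*bits. Encoding and decoding use a number of arithmetic operations that is polynomial in $N$ and $G$.*

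*Proof.* The classes, representatives and marks of Section 2.3 are found by greedy scans, so we only have to replace Lemma 1.

Start from the uniform law $P$ on the $G^N$ fields. While some $i$ has $|Z_i(\theta^0)-\mathbb E_PZ_i|>t$, multiply $P$ by $\exp(\pm4tZ_i)$, with the sign of the difference, and normalize. The pixels remain independent. By Hoeffding's lemma,

$$\log\mathbb E_P\exp\big(\pm4t(Z_i-\mathbb E_PZ_i)\big)\le2t^2,$$

so $\log P(\theta^0)$ increases by at least $2t^2$ at each step. It starts at $-N\log G$ and stays nonpositive. There are therefore at most $s=\lfloor N\log G/(2t^2)\rfloor$ steps.

The final law depends only on the multiset of signed indices used. There are at most $\binom{2m+s}s$ such multisets. This gives the exponent of Lemma 1 multiplied by $C\log G$, and the decoder returns the numbers $\mathbb E_PZ_i$. □

For a fixed bit depth, the order of Theorem 1 is thus attained in polynomial time. For real-valued angles, the arcs cut the circle into a number of pieces that is a power of $N$. The factor $\log G$ then cancels the gain at $\tau=\delta\sqrt{\log N}$, which is why Lemma 1 is needed.

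### 3.3 Disjoint rectangles are not enough

Call *disjoint sketch* a family of disjoint meaningful rectangles, together with their counts. This is the information used by the line segment models of [7].

**Proposition 2.** *There is $\delta_0>0$ such that the following holds for every fixed $0<\delta<\delta_0$ and all large $N$. However a disjoint sketch is chosen for each three-level image, no decoder can obtain from it a $\delta\sqrt{\log N}$-correct list for all these images.*

*Proof.* A meaningful rectangle satisfies $p^{n(r)}<N^{-5/2}$, so $n(r)\ge\log N$. A sketch therefore has $s\le N/\log N$ rectangles.

Their first endpoints can be chosen in at most $\binom Ns$ ways. The same bound holds for their sizes $n_1,\dots,n_s$, whose sum is at most $N$. By Lemma 2, there remain at most $Cn_j^4$ choices for the second endpoint, the width and the count of the $j$-th rectangle. Since $\prod_jn_j\le(N/s)^s$, the logarithm of the number of sketches is at most $CN\log\log N/\log N$.

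Theorem 1 requires at least $c\,\delta^{-2}N\log\log N/\log N$ bits, which is more when $\delta$ is small. □

## 4 Discussion, conclusion and future work

We have determined the order of the worst-case visual information for line segment detection. At a fixed relative tolerance $\delta$, it is $\delta^{-2}\log\log N/\log N$ bits per pixel. This amount also specifies a maximum entropy model that controls all the overlapping rectangles at once. Several questions remain open.

- **Small tolerances and constants.** Our bounds do not match when $\tau=(\log N)^{o(1)}$, and we have not found the leading constant. The results are asymptotic and do not give a compression ratio for usual image sizes.
- **Algorithms.** We have no fast encoder at the optimal rate for real-valued angles, and no fast sampler for $Q_1$.
- **Images.** The samples of $Q_1$ and $Q_2$ are orientation fields and need not come from an image. When $\theta^0$ comes from a digital image, the uniform law on the digital images satisfying (7) is $3\tau$-faithful, by the same proof. We do not know how to sample it efficiently.
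- **Other detectors.** The proof uses the order structure of arcs and the geometry of rectangles. It would be interesting to find the corresponding rate for curves and for groups of segments.

## Appendix A

### Proof of Lemma 1

*Proof.* If $t\ge\sqrt N$, the zero vector suffices, so assume $t<\sqrt N$.

Represent angles in $[0,2\pi)$. Up to a constant, the indicator of an arc is a difference of two functions $\mathbb 1_{\theta<\gamma}$. After doubling $m$ and halving $t$, we may assume that $A_i=[0,\gamma_i)$ with $\gamma_1\le\dots\le\gamma_m$.

For a family $F=(F_x)_{x\in\Omega}$ of real functions on $\{1,\dots,m\}$, put $Z_i(F)=\sum_xc_i(x)F_x(i)$. Let $\|f\|_V$ be the total variation of $f$, extended by zero at $0$ and $m+1$. For $j\ge0$, set

$$a_j=256^{-j},\qquad v_j=2^{j+1},\qquad t_j=2^{-j-2}t,$$

$$\mathcal K_j=\Big\{F:\ \|F_x\|_V\le v_j\text{ for all }x,\quad \sum_x\|F_x\|_\infty^2\le Na_j^2\Big\}.$$

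The family $F_x(i)=\mathbb 1_{\theta(x)<\gamma_i}$ belongs to $\mathcal K_0$, so it is enough to cover $Z(\mathcal K_0)$. By the Cauchy–Schwarz inequality,

$$\|Z(F)\|_\infty\le a_j\sqrt N\quad\text{for }F\in\mathcal K_j. \tag{8}$$

*Step 1: random signs.* Let $i_1\le\dots\le i_s$ be indices and let $\sigma_1,\dots,\sigma_s$ be independent uniform signs. We claim that

$$\mathbb E\sup_{F\in\mathcal K_j}\Big|\sum_{h=1}^s\sigma_hZ_{i_h}(F)\Big|\le C\,4^{-j}\sqrt{Ns}. \tag{9}$$

Put $W_x(l)=\sum_{h\le l}\sigma_hc_{i_h}(x)$. Its cubic variation $|W_x|_3$ is the supremum of $\big(\sum_h|W_x(l_{h+1})-W_x(l_h)|^3\big)^{1/3}$ over increasing sequences $(l_h)$. Lépingle's inequality [13] states that $\mathbb E|W|_3^2\le C\,\mathbb EW(s)^2$ for every real martingale starting at zero. Hence $\mathbb E\sum_x|W_x|_3^2\le Cs$.

For a function $f$, let $\nu(y)$ be the number of intervals that make up $\{f>y\}$ if $y>0$, and $\{f<y\}$ if $y<0$. Then $\int\nu=\|f\|_V/2$, and $\nu$ vanishes for $|y|\ge\|f\|_\infty$. Writing $f$ as an integral of its level sets and using Hölder's inequality twice,

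$$\Big|\sum_h\sigma_hc_{i_h}(x)f(i_h)\Big|\le|W_x|_3\int\nu(y)^{2/3}dy\le|W_x|_3\,\|f\|_V^{2/3}\|f\|_\infty^{1/3}.$$

For $F\in\mathcal K_j$, Jensen's inequality gives $\sum_x\|F_x\|_\infty^{2/3}\le Na_j^{2/3}$. Summing over $x$ with the Cauchy–Schwarz inequality, we bound the left side of (9) by $Cv_j^{2/3}a_j^{1/3}\sqrt{Ns}$. This proves the claim.

*Step 2: a net of linear forms.* For $y\in\mathbb R^m$, put $\|y\|_{(j)}=\sup_{F\in\mathcal K_j}|\langle y,Z(F)\rangle|$. If $\|y\|_1\le1$, then $y$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_m\}$. By symmetrization and (9), the average $\hat y$ of $s$ independent copies satisfies

$$\mathbb E\|y-\hat y\|_{(j)}\le C\,4^{-j}\sqrt{N/s}.$$

Take $s=s_j=\lceil C_14^{-j}N/t^2\rceil$, with $C_1$ large enough for this to be at most $t_j/4$. Each such $y$ is then within $t_j/4$ of one of at most $\binom{2m+s_j}{s_j}$ averages.

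*Step 3: a small convex hull.* Choose $F^1,F^2,\dots$ in $\mathcal K_j$, as long as possible, so that each $Z(F^l)$ is at supremum distance more than $t_j$ from the convex hull of its predecessors. By separation, there are vectors $y^l$, with $y^1=0$ and $\|y^l\|_1\le1$, such that

$$\langle y^l,Z(F^l)-Z(F^h)\rangle>t_j\quad\text{for }h<l. \tag{10}$$

Label $l$ by the average $\hat y^l$ of Step 2 and by the integer part of $2\langle\hat y^l,Z(F^l)\rangle/t_j$. If $h<l$ had the same label, the left side of (10) would be less than $t_j/2+2(t_j/4)=t_j$. So the labels are distinct. By (8), the integer part takes at most $Cs_j$ values. The sequence therefore stops at a length

$$R_j\le Cs_j\big(e(1+2m/s_j)\big)^{s_j}. \tag{11}$$

For every $F\in\mathcal K_j$, there is now a convex combination $\bar F$ of $F^1,\dots,F^{R_j}$ with $\|Z(F)-Z(\bar F)\|_\infty\le t_j$.

*Step 4: a short average.* We show that, for $k=k_j=C_2(j+1)$ with a large integer $C_2$, the combination $\bar F$ is the sum of an average of $k$ of the $F^l$ and of an element of $\mathcal K_{j+1}$.

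Draw $Y^1,\dots,Y^k$ independently among the $F^l$, with mean $\bar F$, and put $F'=\bar F-\frac1k\sum_lY^l$. Then $\|F'_x\|_V\le2v_j=v_{j+1}$. By symmetrization,

$$\mathbb E\|F'_x\|_\infty^2\le4\,\mathbb E\Big\|\frac1k\sum_l\sigma_lY^l_x\Big\|_\infty^2 .$$

Condition on the $Y^l$, and put $b=a_{j+1}/4$. The mean of the variations of $Y^1_x,\dots,Y^k_x$ up to the index $i$ is a nondecreasing function of $i$, bounded by $v_j$. So the indices split into at most $1+v_j/b$ groups, on each of which the signed average varies by at most $b$, whatever the signs.

Choose one index in each group. At each of them, the signed average is sub-Gaussian with variance parameter at most $k^{-2}\sum_l\|Y^l_x\|_\infty^2$. The expected square of the largest absolute value is at most $C\log(2+v_j/b)\le C(j+1)$ times this parameter. Summing over $x$ gives

$$\mathbb E\sum_x\|F'_x\|_\infty^2\le8Nb^2+C(j+1)\frac{Na_j^2}k\le Na_{j+1}^2$$

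for $C_2$ large. Hence $F'\in\mathcal K_{j+1}$ for some outcome.

*Step 5: iteration.* Start from $F\in\mathcal K_0$ and apply Steps 3 and 4 to the successive remainders. Stop at the first $j_*$ with $a_{j_*}\sqrt N\le t/2$. By (8), the vector $Z(F)$ is within $\sum_jt_j+t/2\le t$ of the image by $Z$ of the sum of the chosen averages. There are at most $\prod_{j<j_*}R_j^{k_j}$ such sums.

For $j<j_*$ we have $4^{-j}N/t^2\ge1/4$, so $s_j$ is comparable to $4^{-j}N/t^2$. By (11),

$$\sum_{j<j_*}k_j\log R_j\le C\,\frac N{t^2}\log\Big(2+\frac{mt^2}N\Big)\sum_{j\ge0}(j+1)^24^{-j},$$

which proves the lemma. □
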